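\documentclass{llncs}
\usepackage{amsmath,amssymb,url}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{The Cost of Logical Retraction in Constraint Handling Rules:
A Trichotomy for Confluent Contraction Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logical retraction lets a program in Constraint Handling Rules (CHR) withdraw an input constraint by undoing the rule applications that depend on it.
We study its cost, counted in rule applications, for \emph{contraction programs}: ground programs whose rules replace two or more constraints by one, with arbitrary data and guards.

For every confluent contraction program, the optimal amortized cost of an update on $n$ input constraints is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$.
It is linear exactly when adding one constraint to a final state can trigger unboundedly many rule applications.
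Thus constant insertion cost implies logarithmic retraction cost.
A single scheduler attains the optimum for all these programs.
If the stored history may be rewritten locally, the same bounds hold in the worst case.
Without confluence, constant insertion cost still gives amortized cost $2^{O(\sqrt{\log n})}$.

The implication fails for bodies with two constraints.
We give a one-rule program, confluent on well-formed states, where an insertion costs at most three rule applications but retraction costs $n^{\Omega(1)}$ under every schedule.
\end{abstract}

\section{Introduction}

A truth maintenance system \cite{doyle} records the reasons for each conclusion, so that the conclusion can be given up together with its reasons.
Fr\"uhwirth \cite{fru17} gave a simple realization of this idea in Constraint Handling Rules (CHR) \cite{book}, where rules also consume constraints.
The \emph{logical retraction} of an input constraint undoes all rule applications that depend on it and restores what they consumed. Then the program resumes.
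Since CHR accepts new constraints at any time, every program now supports insertions and deletions.

This construction is proved correct in \cite{fru17}.
But a dynamic algorithm should also be faster than recomputation, and the behavior of algorithms under logical retraction is left there as the first topic for future work.
We ask when an efficient incremental program becomes an efficient fully dynamic one.

\myparagraph{Minimum Example}
The running example of \cite{fru17}, written as a simplification rule, is
\begin{verbatim}
min(N), min(M) <=> N=<M | min(N).
\end{verbatim}
If $n$ numbers arrive one by one, each costs at most one rule application.
Retracting the oldest number undoes all $n-1$ applications.
If the restored constraints are processed in their original order, retracting the next oldest number is just as expensive, and so on.

For the minimum the remedy is familiar. Any two candidates can be combined, so we can combine them in a balanced order.
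In a general program the guards decide what can be combined, and there is no associative law to appeal to.

We show that cheap insertion can take the place of associativity, provided each rule produces a single constraint.
Suppose a constraint absorbs a long sequence of others, one step after another.
If the absorbed constraints could not react among themselves, they would form a final state, and inserting the first constraint into it would replay the whole sequence.
So if insertion is always cheap, they can react, and a scheduler can let them do so first.

\myparagraph{Contributions and Overview of the Paper}
Section~\ref{sec:pre} defines \emph{contraction programs}, the ground programs whose rules replace at least two constraints by one.
Cost is the number of rule applications done or undone, and $n$ bounds the number of input constraints.
A program has \emph{bounded insertion cost} if adding any one constraint, derived ones included, to a final state triggers only a bounded number of rule applications.
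Section~\ref{sec:ins} draws the basic consequences of this property.
\begin{itemize}
\item In Section~\ref{sec:sched} we give one scheduler for all contraction programs, using the unchanged mechanism of \cite{fru17}.
With bounded insertion cost, its amortized cost is $O(\log n)$ for confluent programs (Theorem~\ref{thm:am}) and $2^{O(\sqrt{\log n})}$ without confluence (Theorem~\ref{thm:any}).

\item In Section~\ref{sec:wc} we make the logarithmic bound for confluent programs hold for every single update (Theorem~\ref{thm:wc}).
This needs one more operation, a local rewriting of the stored history.

\item In Section~\ref{sec:low} we prove matching lower bounds and obtain our main result: the optimal cost for a confluent contraction program is constant, logarithmic or linear (Theorem~\ref{thm:tri}).
We also show that with two constraints in a rule body, retraction can have polynomial cost although insertion has constant cost (Theorem~\ref{thm:two}).
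\end{itemize}
Section~\ref{sec:ex} gives examples, including dynamic constraint satisfaction on networks of bounded treewidth.
Related work and conclusions follow in Sections~\ref{sec:rel} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base 2.
A \emph{state} is a finite multiset of ground user-defined constraints.
We write $S+T$ for multiset union and identify a constraint with the state that contains just it.

\subsection{Contraction Programs}

\begin{definition}[Contraction Program]
{\rm A \emph{contraction program} is a finite set of simplification rules
\[c_1,\dots,c_m \Leftrightarrow \mathit{Guard} \mid c \qquad (m\ge 2)\]
whose body $c$ is one user-defined constraint that is ground whenever the rule is applied to ground constraints.
The largest $m$ is denoted by $h$.}
\end{definition}
Arguments and guards are unrestricted.
A rule that keeps one constraint and adds none can be put into this form by removing and re-adding the kept constraint, as we did for the minimum.
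Our results then refer to the rewritten rule.

A \emph{redex} is a multiset of constraints that matches the head of a rule and satisfies its guard.
A \emph{step} $S\mapsto T$ replaces a redex in $S$ by the corresponding body.
A state is \emph{final} if it contains no redex.
It is \emph{contractible} if $S\mapsto^* c$ for a single constraint $c$.
Note that $S\mapsto T$ implies $S+U\mapsto T+U$, and that every submultiset of a final state is final.

Programs are often meant for well-formed states only, such as arcs that form disjoint paths (cf.\ \cite{duck}).
We therefore fix a set of \emph{admissible} states that is closed under steps and under taking submultisets.
It may be the set of all states.
\emph{All definitions and statements below range over admissible states.}
We assume that some admissible state is not final.

A program is \emph{confluent} if any two states reachable from one state have a common reachable state.
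We need only a weaker property.

\begin{definition}[Coherence]
{\rm A contraction program is \emph{coherent} if $S\mapsto^* c$ and $S\mapsto^* T$ imply $T\mapsto^* c$, for every single constraint $c$.}
\end{definition}
A confluent contraction program is coherent, because a single constraint is final.

\begin{definition}[Insertion Cost, Reach]
{\rm The \emph{insertion cost} $\lambda$ of a program is the supremum of the lengths of computations from states $F+c$ with $F$ final.
The \emph{reach} $L$ of a contraction program is the supremum of $|F|$ over contractible states $F+c$ with $F$ final.}
\end{definition}

\subsection{Justifications, Histories and Cost}

In \cite{fru17}, each input constraint carries a unique \emph{justification}.
A step annotates its body with the union $J$ of the justification sets in its head.
It stores each consumed constraint $c^{I}$ as $\mathit{rem}(c^{I})^{J}$.
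The input constraint with justification $f$ is retracted by the rules
\[
\mathit{kill}(f)\ \backslash\ c^{J}\Leftrightarrow f\in J\mid \mathit{true},
\qquad
\mathit{kill}(f)\ \backslash\ \mathit{rem}(c^{I})^{J}\Leftrightarrow f\in J\mid c^{I}.
\]
We apply these two rules exhaustively before the program resumes.
A step or constraint \emph{depends} on the input constraints whose justifications it carries.

For a contraction program these annotations describe a forest, the \emph{history}.
Its leaves are the input constraints.
Each step is an inner node, labeled with the constraint it produced, and its children are the constraints it consumed.
The roots form the current \emph{store}, and the other nodes are held in $\mathit{rem}$ constraints.
The justifications of a node $v$ are those of the leaves below it. Their number is the \emph{size} $s(v)$.
The \emph{weight} $w(v)$ of an inner node is its number of children minus one.
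So steps of total weight $w$ shrink a state by $w$ constraints.

Retracting a leaf $x$ deletes $x$ and its ancestors.
The other children of these ancestors are \emph{revived}: they become roots.

An \emph{update} inserts or retracts one input constraint, after which rules are applied until the store is final.
We start from the empty input.
The input is always admissible and has at most $n\ge2$ constraints.
Hence any multiset of nodes with disjoint justification sets is admissible, too.

\begin{definition}[Cost]
{\rm The \emph{cost} of an update is the number of steps removed from or added to the history.
The \emph{amortized cost} is at most $a$ if every sequence of $M$ updates has total cost at most $aM$.}
\end{definition}
Undoing $\ell$ steps takes at most $(h+1)\ell+1$ applications of the two retraction rules, so they need no separate count.
The search for redexes is not part of the cost. We account for it where we state time bounds.
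A \emph{scheduler} chooses the order in which the rules of the program are applied.

\section{Consequences of Bounded Insertion Cost}\label{sec:ins}

Reach and insertion cost agree up to a constant factor. We will work with the reach.

\begin{lemma}[Insertion]\label{lem:ins}
{\rm Consider a computation of a contraction program from $F+c$, where $F$ is final.
Its first step consumes $c$, and each later step consumes the result of the previous one.
Altogether it consumes at most $L$ constraints of $F$.
Moreover $1\le\lambda\le L\le(h-1)\lambda$.}
\end{lemma}
\begin{proof}
By induction, each state has the form $F'+c'$, where $F'\subseteq F$ and $c'$ is $c$ or the latest result.
Indeed, $F'$ is final, so every redex contains $c'$.
The consumed part $F-F'$ is final and contracts with $c$ to $c'$, so $|F-F'|\le L$.
Each step consumes between $1$ and $h-1$ constraints of $F$, which gives $\lambda\le L\le(h-1)\lambda$.
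A minimal redex has the form $F+c$ with $F$ final, so $\lambda\ge1$.
\qed\end{proof}

In a coherent program, a contractible state stays almost contractible when a few constraints are taken away.

\begin{lemma}[Separation]\label{lem:sep}
{\rm Let the program be coherent with finite reach $L$.
If $S+T$ is contractible and $S\mapsto^*F$ with $F$ final, then $|F|\le(L-1)|T|+1$.}
\end{lemma}
\begin{proof}
Add the constraints of $T$ to $F$ one at a time, computing a final state after each.
By Lemma~\ref{lem:ins}, each round decreases the number of constraints by at most $L-1$.
The last state is final and reachable from $S+T$. By coherence it is a single constraint.
\qed\end{proof}

\begin{lemma}[Disjoint Redexes]\label{lem:pack}
{\rm Let the program be coherent with finite reach $L$, and let $Y+T$ be contractible.
If a maximal family of disjoint redexes in $Y$ has $g$ members, then $|Y|\le hLg+(L-1)|T|+1$.}
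\end{lemma}
\begin{proof}
Let $U$ be the union of the family, so $|U|\le hg$.
By maximality $Y-U$ is final.
Lemma~\ref{lem:sep}, applied to $Y-U$ and $U+T$, gives $|Y|-|U|\le(L-1)(|U|+|T|)+1$.
\qed\end{proof}

\section{Logical Retraction by Scheduling}\label{sec:sched}

The following scheduler generalizes the two passes of the pairing heap \cite{pairing}.
It uses neither the value of $L$ nor the sizes of nodes.

\begin{definition}[Two-Pass Scheduler]
{\rm After an insertion, apply rules in any order.
For the retraction of a leaf $v_0$, let $v_1,\dots,v_\ell$ be its ancestors from bottom to top.
Let $Y_i$ consist of the children of $v_i$ other than $v_{i-1}$.
\begin{enumerate}
\item \emph{First pass.} Add $Y_1,Y_2,\dots$ in turn to an initially empty \emph{block}.
As soon as the block contains a redex, perform one step inside it, \emph{close} it, and start a new block.
The last nonempty block may remain open.
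\item \emph{Second pass.} Add the blocks in the same order to an initially empty \emph{accumulator}.
After each block, apply rules inside the accumulator until it is final.
\end{enumerate}
Finally, add the constraints of the accumulator to the rest of the store one at a time, each as in an insertion.}
\end{definition}
We say that a block built from $Y_{a+1},\dots,Y_b$ \emph{covers} the undone steps $v_{a+1},\dots,v_b$.

\begin{lemma}[Blocks]\label{lem:block}
{\rm In a contraction program with finite reach $L$, a block covers at most $L+1$ steps, of total weight less than $L+h$.
If it covers $v_{a+1},\dots,v_b$ and is closed, then its first-pass step has size at most $s(v_b)-s(v_a)$.}
\end{lemma}
\begin{proof}
The state $Y_{a+1}+\dots+Y_{b-1}$ is final, or the block would have been closed earlier.
Together with $v_a$ it contracts to $v_{b-1}$, so it has at most $L$ constraints.
The first claim follows since $1\le|Y_i|=w(v_i)\le h-1$.
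The second holds because the sizes of the constraints in the block add up to $s(v_b)-s(v_a)$.
\qed\end{proof}

\subsection{Coherent Programs}

We use the logarithmic potential of splay trees \cite{splay}, weighted as in \cite{korhonen}.

\begin{theorem}[Logarithmic Amortized Cost]\label{thm:am}
{\rm For a coherent contraction program with finite reach $L$, the two-pass scheduler has amortized cost $O(L(L^2+h)\log n)$.}
\end{theorem}
\begin{proof}
Let $\Phi=\sum_v w(v)\log s(v)$, summed over the steps of the history.
It is initially zero and never negative.
By Lemma~\ref{lem:ins}, an insertion increases $\Phi$ by at most $L\log n$.

Consider a retraction with $r$ blocks.
Let $m_j$ be the total weight of the steps covered by block $j$. This is also its initial number of constraints.
Let $\sigma_j$ be the logarithm of the size of the highest of these steps, and let $\sigma_0=0$.
Undoing the steps decreases $\Phi$ by at least $\sum_j m_j\sigma_{j-1}$.

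Let $p_j$ be the number of constraints in the accumulator after block $j$ has been processed, with $p_0=0$.
The revived constraints of the first $j$ blocks are contractible together with $v_0$.
So $p_j\le L$ by Lemma~\ref{lem:sep}.
The steps performed for block $j$ in the two passes have total weight $m_j+p_{j-1}-p_j$, and each has size at most $2^{\sigma_j}$.

If block $j$ is closed and $\sigma_j-\sigma_{j-1}\le1$, then by Lemma~\ref{lem:block} its first-pass step has size at most $2^{\sigma_j-1}$.
This saves at least one unit of potential.
All but at most $1+\log n$ blocks are of this kind.
The final insertions add at most $L^2\log n$. Therefore
\[
\Delta\Phi\le\sum_j m_j(\sigma_j-\sigma_{j-1})+\sum_j(p_{j-1}-p_j)\sigma_j-(r-1-\log n)+L^2\log n .
\]
The first sum is at most $(L+h)\log n$.
The second equals $\sum_j p_{j-1}(\sigma_j-\sigma_{j-1})-p_r\sigma_r$, which is at most $L\log n$.
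Hence $r\le-\Delta\Phi+O((L^2+h)\log n)$.

Over $M$ updates there are thus $O(M(L^2+h)\log n)$ blocks.
Each covers at most $L+1$ undone steps.
Every step performed is either undone or belongs to the last history, which has fewer than $M$ steps.
\qed\end{proof}

The hidden constant does not depend on the program.
So we may also restrict the admissible states to those arising from at most $n$ inputs and let $L$ grow with $n$.
Polylogarithmic insertion cost then gives polylogarithmic amortized cost.

\subsection{Programs Without Confluence}

Without coherence, the first pass may take steps that prevent the revived constraints from contracting again, and the accumulator may grow.
The cost is subpolynomial nevertheless.

\begin{theorem}[Subpolynomial Amortized Cost]\label{thm:any}
{\rm For any contraction program with finite reach $L$, the two-pass scheduler has amortized cost
\[O\bigl(L\cdot4^{\sqrt{\log n\,\log(L+1)}}\cdot\log n\bigr).\]
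This remains true if the rules are applied in any order after the first pass.}
\end{theorem}
\begin{proof}
Let $r=\lceil\sqrt{\log n/\log(L+1)}\,\rceil$ and $R=n^{1/r}$.
Fix a sequence of $M$ updates.
Let $N_j$ count the steps of size at most $R^j$ performed during the sequence.
Then $N_0=0$, and the total cost is at most $2N_r$.

Call a block covering $v_{a+1},\dots,v_b$ \emph{flat} if it is closed and $s(v_b)\le(1+1/R)s(v_a)$.
Since $\log(1+1/R)\ge1/R$, a retraction has at most $R\log n+1$ blocks that are not flat.
If a flat block covers a step of size at most $R^j$, then $s(v_a)\le R^j$.
By Lemma~\ref{lem:block} its first-pass step has size at most $R^{j-1}$.
So there are at most $N_{j-1}$ such blocks in the whole sequence.

Fewer than $M$ steps are never undone, and a block covers at most $L+1$ steps. Hence
\[N_j\le M+(L+1)\bigl(N_{j-1}+M(R\log n+1)\bigr).\]
It follows that $N_r\le2(L+1)^rM(R\log n+2)$.
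Both $R$ and $(L+1)^{r-1}$ are at most $2^{\sqrt{\log n\,\log(L+1)}}$.
\qed\end{proof}

\section{Worst-Case Bounds by Regrouping}\label{sec:wc}

No scheduler makes every single update cheap.
In the minimum example, $n$ insertions leave no choice, and the first input ends up at depth $n-1$.
We therefore allow the history to be improved between retractions.

\begin{definition}[Regrouping]
{\rm A \emph{fragment} of a history is a connected set of steps.
It derives the constraint at its top from the nodes directly below the fragment.
A \emph{regrouping} replaces a fragment by another derivation of the same constraint from the same nodes.
Its cost is the number of steps removed and added.}
\end{definition}
A regrouping changes only the $\mathit{rem}$ constraints recorded by the fragment.
The store and all justification sets outside the fragment stay as they are.

\begin{theorem}[Logarithmic Worst-Case Cost]\label{thm:wc}
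{\rm For a coherent contraction program with finite reach $L$, there is a deterministic strategy with regrouping in which every update costs $(hL)^{O(1)}\log n$.

Suppose also that the program is fixed, that a rule can be tested and applied on given constraints in constant time, and that justification sets are represented by the forest itself.
Then an update takes $O(\log n)$ time, plus $O(1)$ searches of the store for a redex containing a given constraint.}
\end{theorem}
The rest of this section proves the theorem.
We assign levels to the history and bound only the total weight above each level.
An imbalance created in one place can then be repaired anywhere else on the same level.

\subsection{Levels and Fusions}

Put $\kappa=hL$, $B=3\kappa$ and $t=\kappa B$.
We partition the steps of the history into fragments called \emph{clusters}.
Viewing each cluster as one node gives a coarser forest.
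In it, each cluster $u$ will have between 2 and $B$ children. Its weight $w(u)$ is their number minus one.
So a cluster has fewer than $B$ steps.

Leaves have \emph{level} 0. Each cluster has an integer level greater than those of its children.
Let $C_i$ be the total weight of the clusters of level $i$, and let $E_i=\sum_{j>i}C_j$.
With $m\le n$ the current number of inputs, we maintain between updates
\begin{equation}\label{eq:inv}
E_i\le m/2^i\qquad\text{for all }i\ge0 .
\end{equation}
A cluster of level $i$ makes $E_{i-1}\ge1$. So (\ref{eq:inv}) bounds all levels by $1+\log n$.

\begin{definition}[Fusion]
{\rm Let $p$ be a cluster of level $i+1\ge2$.
Let $G$ be a redex among its children such that the members of $G$ of level $i$ have total weight at most $2\kappa$.
A \emph{fusion at level $i$} performs a step on $G$.
This step and the level-$i$ members of $G$ become one cluster $u$ of level $i$.
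If $G$ contains all children of $p$, then $u$ replaces $p$.
Otherwise $u$ replaces $G$ among the children of $p$, and the steps of $p$ are replaced by any computation from its new children to a final state.}
\end{definition}
By coherence the constraint of $p$ is derived again.
Thus a fusion is a regrouping of cost at most $2B$.
The cluster $u$ has at most $h+2\kappa\le B$ children, all of level less than $i$.
The fusion moves weight $|G|-1$ from level $i+1$ to level $i$.
Hence it \emph{decreases $E_i$ by at least one and changes no other $E_j$}.

\begin{lemma}[Repair]\label{lem:repair}
{\rm If (\ref{eq:inv}) fails, then a fusion is possible at some level $i$ with $E_i>m/2^i$.}
\end{lemma}
\begin{proof}
Let $\delta_i=E_i-m/2^i$.
We have $\delta_0\le0$, and $\delta_i\le0$ for large $i$.
So $\delta_i$ attains a positive maximum at some $i\ge1$.
From $\delta_i\ge\delta_{i+1}$ and $\delta_i\ge\delta_{i-1}$ we get
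\[C_{i+1}\ge m/2^{i+1}>0\qquad\text{and}\qquad C_i\le m/2^i\le2C_{i+1}.\]
The children of a cluster $p$ form a contractible state.
By Lemma~\ref{lem:pack} with $T$ empty, they contain at least $w(p)/\kappa$ disjoint redexes.
The clusters of level $i+1$ therefore provide at least $C_{i+1}/\kappa$ disjoint redexes.
Their members of level $i$ have total weight at most $C_i\le2C_{i+1}$.
So in one of the redexes this weight is at most $2\kappa$.
\qed\end{proof}

\subsection{Updates}

\myparagraph{Insertion}
To add a root to a final store, apply rules in any order.
By Lemma~\ref{lem:ins} the new steps, if any, form a fragment with at most $L+1\le B$ children.
Make it a cluster, one level above its highest child.
Each $E_i$ grows by at most $L$, and the highest level grows by at most one.

\myparagraph{Retraction}
Let $u_1,\dots,u_\ell$ be the clusters above the leaf $u_0$ to be retracted, so $\ell\le1+\log n$.
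Let $X_j$ consist of the children of $u_j$ other than $u_{j-1}$, and let $Z_0$ be empty.
For $j=1,\dots,\ell$, choose a maximal family of disjoint redexes in $Y_j=Z_{j-1}+X_j$ and perform a step on each.
Make each of these steps a cluster at the level of $u_j$. Let $Z_j$ be the resulting state.

The state $u_0+X_1+\dots+X_j$ is contractible. By coherence, so are $u_0+Y_j$ and $u_0+Z_j$.
We claim that $|Z_j|\le t$.
By induction $|Y_j|\le t+B-1$.
If $|Y_j|\le t$, there is nothing to show.
Otherwise Lemma~\ref{lem:pack} with $T=u_0$ shows that the family has more than $(t-L)/\kappa\ge B-1$ members.
Each shrinks the state, so $|Z_j|\le t$.

We regroup the fragment $u_1,\dots,u_\ell$ into the new steps, followed by any contraction of $u_0+Z_\ell$.
Then we retract $u_0$. This undoes at most $t$ steps, all in the last contraction.
Some steps of that contraction may survive because they do not depend on $u_0$.
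Each of them becomes a cluster, one level above its highest child.
Finally we add the at most $t$ revived roots to the rest of the store, one at a time, as in an insertion.
All this costs $O(B\log n+tL)$.

The clusters created in round $j$ have total weight
\[|Y_j|-|Z_j|=w(u_j)+|Z_{j-1}|-|Z_j| .\]
The rounds whose level exceeds $i$ form a final segment of $1,\dots,\ell$.
Summing over it shows that replacing the $u_j$ by these clusters increases $E_i$ by at most $t$.
The surviving steps add at most $t$ more, and the insertions at most $tL$.
The highest level grows by at most $2t$, and $m/2^i$ decreases by at most one.

\myparagraph{Restoring the Invariant}
After either kind of update, (\ref{eq:inv}) fails on $O(t+\log n)$ levels, on each by $O(tL)$.
We perform the fusions given by Lemma~\ref{lem:repair} until it holds.
Each of them reduces one violation by at least one and affects no other.
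So $O(tL(t+\log n))$ fusions suffice, which proves the cost bound.

For the time bound, store the numbers $C_i$ and, for each level, a doubly linked list of the clusters that admit a fusion there.
Whether $p$ admits a fusion depends only on its level and on the constraints, levels and weights of its at most $B$ children.
So when a cluster changes, only it and its parent need to be tested again, in constant time.
Before the repair, compute all $E_i$. During the repair, maintain the list of violated levels that admit a fusion.
Each fusion then takes constant time.
Apart from the $O(1)$ insertions into the store, all redex searches are among constantly many constraints.
This completes the proof of Theorem~\ref{thm:wc}. \qed

\section{Lower Bounds}\label{sec:low}

The lower bounds concern deterministic strategies, so the next update may be chosen according to the current history.
A step that depends on an input $x$ does so until it is removed, whatever regroupings take place around it.
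Hence retracting $x$ costs at least the number of steps that depend on $x$ when the update begins.

\subsection{The Trichotomy}

\begin{theorem}[Trichotomy]\label{thm:tri}
{\rm Every coherent contraction program, and so every confluent one, falls under exactly one of the following cases.
\begin{enumerate}
\item Contractible states have bounded cardinality. Then updates cost $O(1)$.
\item Contractible states have unbounded cardinality and the insertion cost is bounded. Then updates cost $\Theta(\log n)$.
\item The insertion cost is unbounded. Then updates cost $\Theta(n)$.
\end{enumerate}
The upper bounds hold in the amortized sense for the two-pass scheduler, and in the worst case with regrouping.
The lower bounds hold for the amortized cost of every deterministic strategy, with or without regrouping.
The constants depend on the program.}
\end{theorem}
\begin{proof}
If contractible states have at most $D$ constraints, then $L<D$.
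So the cases are exclusive and exhaustive by Lemma~\ref{lem:ins}.
In case 1, each tree has at most $D$ leaves.
A retraction undoes fewer than $D$ steps and revives fewer than $D$ constraints.
The two-pass scheduler thus spends $O(D^2)$ on each update.

In case 2, the upper bounds are Theorems~\ref{thm:am} and~\ref{thm:wc}.
For the lower bound, take the tree of a contraction with more than $n$ leaves.
Descend to a largest child until the size is at most $n$.
The leaves below form a contractible state $S$ with $n/h<|S|\le n$.
By coherence, every history for the input $S$ is a single tree.
Its nodes have at most $h$ children, so some leaf has depth at least $\log_h|S|$.
Insert $S$, and then repeatedly retract and reinsert a deepest leaf.

In case 3, any scheduler has cost at most $2n$ per update.
Since $L$ is infinite, there are arbitrarily long computations as in Lemma~\ref{lem:ins}.
A suitable prefix gives a contractible state $F+c$ with $F$ final and $n-h\le|F|<n$.
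By coherence, every history for the input $F+c$ is a single tree, with at least $|F|/(h-1)$ steps.
By Lemma~\ref{lem:ins} they all depend on $c$.
Insert $F+c$, and then repeatedly retract and reinsert $c$.
\qed\end{proof}

So no confluent contraction program has optimal cost $\Theta(\log^2n)$ or $\Theta(\sqrt n)$.
If any strategy achieves amortized cost $o(n)$, then the two-pass scheduler achieves $O(\log n)$.

\subsection{Rules with Two Body Constraints}

We now show that Theorems~\ref{thm:am}--\ref{thm:wc} do not extend to rules that produce two constraints, even if every step still shrinks the state.
The following rule unlinks an entry from the row list and the column list of a sparse matrix:
\begin{verbatim}
cell(I,J,R,D), cell(I,P,J,X), cell(Q,J,Y,I) <=>
                              cell(I,P,R,X), cell(Q,J,Y,D).
\end{verbatim}
A constraint $\mathit{cell}(i,j,r,d)$ has integer arguments.
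It sits at position $(i,j)$ and owns the interval $[j,r)$ of row $i$ and the interval $[i,d)$ of column $j$.
A state is admissible if the intervals in each row and in each column are nonempty and pairwise disjoint.
The rule \emph{eliminates} position $(I,J)$ and merges its two intervals into the preceding ones. This preserves admissibility.

\begin{theorem}[Two Body Constraints]\label{thm:two}
{\rm On admissible states this program is confluent and has insertion cost at most 3.
For infinitely many $n$ there is an admissible input of $n$ constraints such that, in every computation to a final state, $\Omega(n^{1/36})$ steps depend on one input constraint.
Hence every deterministic strategy has amortized cost $\Omega(n^{1/36})$ for these $n$, even if it may rearrange the history for free between updates.}
\end{theorem}
\begin{proof}
\emph{Confluence and insertion cost.}
Call the cell at $(i,j)$ \emph{removable} if an interval of row $i$ ends at $j$ and an interval of column $j$ ends at $i$.
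These are exactly the cells that can be eliminated.
Eliminating one deletes only these two right endpoints, so it does not affect whether another cell is removable.
Every computation to a final state therefore eliminates exactly the initially removable cells.
Disjoint intervals are determined by their sets of left and right endpoints, so the final state is unique.
When $\mathit{cell}(i,j,r,d)$ is added to a final state, only the cells at $(i,j)$, $(i,r)$ and $(d,j)$ can be removable.

\smallskip
\emph{The input.}
Let $N$ be a large eighth power.
Choose each position of an $N\times N$ matrix independently with probability $p=N^{-7/8}$.
For $1\le s\le N^{1/8}$, the probability that some $s\times s$ submatrix has at least $4s$ chosen positions is at most
\[N^{2s}\binom{s^2}{4s}p^{4s}\le N^{2s}(sp)^{4s}\le N^{-s}.\]
These probabilities sum to $o(1)$.
By Chebyshev's inequality we can thus fix a choice of $n=\Theta(N^{9/8})$ positions for which no such submatrix exists.
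Put a cell at each chosen position.
Its intervals extend to the next chosen position in its row and its column, or to $N+1$ if there is none.
A cell is removable unless it is the first of its row or column.
So a computation to a final state has $T\ge n-2N$ steps.

\smallskip
\emph{Dependence spreads.}
Fix such a computation.
We may assume that fewer than $N^{1/8}$ steps depend on each input, as otherwise we are done.
Sort the steps by the cardinality of their justification sets, breaking ties by the original order.
Each step still follows those that produced its constraints.
So this is a computation with the same justification sets. Let their cardinalities be $s_1\le\dots\le s_T$.

For an input $x$, let $a_\tau(x)$ be the number of steps among the first $\tau$ that depend on $x$.
Let $b_\tau(x)$ be the number of cells that depend on $x$ in the state after $\tau$ steps.
Then $1\le b_\tau(x)\le1+a_\tau(x)\le N^{1/8}$.

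The two cells produced by a step occupy the same two rows and two columns as the three cells consumed.
So once a row or column contains a cell that depends on $x$, it always does.
In particular this holds for the row and the column of each position eliminated by a step that depends on $x$.
The $a_\tau(x)$ positions eliminated in this way are distinct, and they lie in a $b_\tau(x)\times b_\tau(x)$ submatrix.
By the choice of the input,
\[1+a_\tau(x)\le4\,b_\tau(x).\]

Let $Q_\tau=n+s_1+\dots+s_\tau=\sum_x(1+a_\tau(x))$.
After $\tau<T$ steps there are $n-\tau$ cells, each with at most $s_{\tau+1}$ justifications.
Summing the last inequality over $x$ gives $Q_\tau\le4(n-\tau)s_{\tau+1}$. Hence
\[Q_{\tau+1}\ge Q_\tau\Bigl(1+\frac1{4(n-\tau)}\Bigr)\ge Q_\tau\Bigl(\frac{n-\tau+1}{n-\tau}\Bigr)^{1/4}.\]
Multiplying these inequalities, we obtain
\[\frac{Q_T}{n}\ge\Bigl(\frac{n+1}{2N+1}\Bigr)^{1/4}=\Omega(N^{1/32})=\Omega(n^{1/36}).\]
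So $a_T(x)=\Omega(n^{1/36})$ for some input $x$.
Repeatedly retracting and reinserting such an input gives the amortized bound.
\qed\end{proof}

\section{Examples}\label{sec:ex}

To classify a coherent contraction program, it suffices to inspect its static behavior.

\myparagraph{Dynamic Minimum}
A final state has at most one constraint, so $L=1$ and the cost is $\Theta(\log n)$.
The same holds for any associative and commutative operation in place of the minimum.

\myparagraph{Dynamic Path Lengths}
Let the \texttt{arc} constraints form vertex-disjoint simple paths, and let there be at most one \texttt{dist} constraint.
Each of the following rules is then a confluent program that sums the lengths along a path:
\begin{verbatim}
dist(X,A), arc(X,Y,B)  <=> C is A+B | dist(Y,C).
arc(X,Y,A), arc(Y,Z,B) <=> C is A+B | arc(X,Z,C).
\end{verbatim}
For the first, any set of arcs is final, so $L$ is infinite and the cost is $\Theta(n)$.
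For the second, no two arcs of a final state meet, so $L=2$ and the cost is $\Theta(\log n)$.

\myparagraph{Dynamic Constraint Satisfaction}
Dynamic constraint satisfaction is named in \cite{fru17} as a natural use of justifications.
We express variable elimination as a contraction program.
Its guard is the well-linkedness condition of Korhonen \cite{korhonen}, which goes back to Robertson and Seymour \cite{rs}.

A \emph{network} consists of variables over a fixed finite domain and relations on them. We call both its \emph{elements}.
Two variables are adjacent if they occur in a common relation.
We assume that this graph always has treewidth at most a fixed $k$. No decomposition is given.

Each element gets an integer vector indexed by the variables.
A relation has entry 1 at each of its variables.
A variable that occurs in $d$ relations has entry $-d$ at itself. All other entries are 0.
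For a set $A$ of elements, the sum of its vectors is nonzero exactly at the variables that $A$ shares with its complement.
Let $f(A)$ be the number of these variables.
The function $f$ is symmetric and submodular. Thus $f(A)+f(X)$ is at least $f(A\cup X)+f(A\cap X)$ and at least $f(A\setminus X)+f(X\setminus A)$.

The constraint $\mathit{part}(A)$ stores the nonzero entries of the sum for $A$.
It also stores a table of those assignments to the shared variables that extend to a solution of the relations in $A$.
A nonempty set $A$ is \emph{well-linked} if it has no partition $(P,Q)$ with $f(P),f(Q)<f(A)$.
Single elements and the set of all elements are well-linked.
The next lemma is from \cite{rs,korhonen}. We include the proof for our setting.

\begin{lemma}[Well-Linked Sets]\label{lem:wl}
{\rm Let $A_1,\dots,A_m$ be disjoint well-linked sets with union $U$, where $m\ge1$.
\begin{itemize}
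\item[(a)] If $U$ is not well-linked, then some partition witnessing this splits no $A_i$.
\item[(b)] The $A_i$ can be divided into at most $2^{f(U)}$ groups with well-linked unions.
\item[(c)] Every well-linked set $A$ has $f(A)\le q$, where $q=3k+3$.
\end{itemize}}
\end{lemma}
\begin{proof}
(a) Let a witness $(P,Q)$ split $A=A_i$. By symmetry assume $f(A\cap P)\ge f(A)$.
The two inequalities for $f$ give $f(P\cup A)\le f(P)$ and $f(Q\setminus A)\le f(Q)$.
So $(P\cup A,Q\setminus A)$ is a witness that splits fewer of the sets.

(b) This follows from (a) by induction on $f(U)$.

(c) In a tree decomposition of width $k$, attach each element as a leaf to a bag that contains its variables.
Duplicate bags until all degrees are at most 3.
The elements $X$ on either side of an edge then satisfy $f(X)\le k+1$.
Orient each edge towards a side $X$ with $f(A\cap X)\ge f(A)$, and take a sink.
If it is a leaf, then $f(A)\le k+1$.
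Otherwise its at most three branches $X_i$ satisfy $f(A\setminus X_i)\ge f(A)$, and hence $f(X_i\setminus A)\le k+1$.
The sets $X_i\setminus A$ partition the complement of $A$, so $f(A)\le q$.
\qed\end{proof}

Let $h=4^q+1$. For $2\le m\le h$ the program has a rule that replaces $m$ parts by the part of their union.
The rule adds the vectors, joins the tables and projects onto the shared variables.
Its guard requires that the parts cannot be divided into two groups whose sums both have fewer nonzero entries than the total.
A state is admissible if it consists of the parts of disjoint well-linked sets in one network of treewidth at most $k$.
By (a), the guard holds exactly when the union is well-linked. So steps preserve admissibility.

\begin{corollary}[Networks of Bounded Treewidth]
{\rm This program is coherent and has reach at most $4^q$.
For fixed $k$ and a fixed domain, it maintains the satisfiability of a network of treewidth at most $k$ with $n$ elements, under insertion and deletion of relations and of unused variables.
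With regrouping, each update takes $O(\log n)$ time in the worst case.}
\end{corollary}
\begin{proof}
If $U$ and $A\subseteq U$ are well-linked, then $f(U\setminus A)\le2q$ by (c).
So by (b), whenever more than $4^q$ parts make up $U\setminus A$, some group of at least two of them has a well-linked union.

We claim that a nonempty state is contractible if and only if its union is well-linked.
Necessity is clear.
For sufficiency use induction on the number $m$ of parts.
If $m\le h$, at most one step is needed.
Otherwise set one part aside and find a group as above among the others.
By induction we can contract the group, and then the resulting state.
Steps do not change the union, so the claim implies coherence.
It also shows that $F$ is not final if $F+c$ is contractible and $|F|>4^q$.

To insert or delete a relation, retract its at most $k+1$ variables, insert or retract the relation, and insert the variables with their new counts.
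Each intermediate input is the old or the new network with at most $k+2$ elements missing.
So it is admissible, and by Lemma~\ref{lem:sep} the store has constant cardinality.
Parts occupy constant space by (c). Hence guards, bodies and searches of the store take constant time.
A balanced search tree locates the leaves, and Theorem~\ref{thm:wc} applies.
A complete nonempty network contracts to one part, whose table is nonempty exactly when the network is satisfiable.
\qed\end{proof}

\section{Related Work}\label{sec:rel}

The mechanism we analyze is that of Fr\"uhwirth \cite{fru17}, whose subsequent paper \cite{fru18} improves its implementation.
Earlier, Wolf et al.\ \cite{wolf} showed how to adapt CHR derivations after deletions.
General complexity results for CHR, such as the simulation of RAM algorithms \cite{sneyers} and the meta-complexity theorem for rule priorities \cite{koninck}, concern computations without logical retraction.
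Our results derive the cost of retraction for a given program from its cost of insertion.

Classical dynamization methods assume that the input can be split arbitrarily or along a linear order, and that the partial answers can be combined \cite{bentley,overmars}.
A contraction program need not allow such splits.
Acar et al.\ \cite{acar} dynamize static algorithms by change propagation, with a cost governed by the stability of their traces.
That stability has to be established for each algorithm, whereas our scheduler creates a suitable history by itself.
Chung et al.\ \cite{chung} give conditional lower bounds against general methods for changing past operations.
Theorem~\ref{thm:two} is unconditional, but it concerns logical retraction for one program and not all data structures for a problem.

For the minimum rule, our two passes are those of the pairing heap \cite{pairing}, and the proof of Theorem~\ref{thm:am} follows the pattern of the analysis of splaying \cite{splay}.
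For $L=1$, the bound of Theorem~\ref{thm:any} is the one that Dorfman et al.\ \cite{dorfman} proved for the forward variant of the pairing heap.
Rebuilding a contraction level by level along a path is familiar from topology trees \cite{frederickson}.

The work closest in technique is Korhonen's data structure for dynamic treewidth \cite{korhonen}.
It shortens long paths by grouping the subtrees that hang from them, and it pays for this with the potential we use in Theorem~\ref{thm:am}.
There the groups exist because of submodularity. Here they exist because insertion is cheap, for arbitrary rules that produce one constraint.
The update time in \cite{korhonen} is $2^{O(k)}\log n$ amortized.
Our last example has a worst-case bound, but we do not match that dependence on $k$.

\section{Conclusions}\label{sec:con}

For confluent contraction programs, logical retraction turns constant insertion cost into at most logarithmic update cost.
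Choosing the order of rule applications is enough for the amortized bound, and local regrouping gives the worst-case bound.
All other programs of this class have linear cost, as recomputation does.
With two constraints in a rule body, cheap insertion no longer implies cheap retraction.

Three questions remain.
First, we do not know whether Theorem~\ref{thm:any} can be improved to a polylogarithmic bound.
Second, propagation rules, as in the shortest path program of \cite{fru17}, are outside our class.
By Theorem~\ref{thm:two}, a criterion for general CHR programs must involve more than confluence and insertion cost.
Third, we have treated ground constraints only.
It would be useful to know which of the bounds survive when rules may bind logical variables.

\begin{thebibliography}{99}

\bibitem{acar}
U.~A. Acar, G.~E. Blelloch, R.~Harper, J.~L. Vittes, S.~L.~M. Woo.
Dynamizing static algorithms, with applications to dynamic trees and history independence.
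SODA 2004.

\bibitem{bentley}
J.~L. Bentley, J.~B. Saxe.
Decomposable searching problems I: Static-to-dynamic transformation.
J. Algorithms 1(4), 1980.

\bibitem{chung}
L.~Chung, E.~D. Demaine, D.~Hendrickson, J.~Lynch.
Lower bounds on retroactive data structures.
arXiv:2211.14664, 2022.

\bibitem{koninck}
L.~De Koninck.
Logical Algorithms meets CHR: A meta-complexity result for Constraint Handling Rules with rule priorities.
arXiv:0901.1230, 2009.

\bibitem{dorfman}
D.~Dorfman, H.~Kaplan, L.~Kozma, U.~Zwick.
Pairing heaps: the forward variant.
MFCS 2018.

\bibitem{doyle}
J.~Doyle.
A truth maintenance system.
Artificial Intelligence 12(3), 1979.

\bibitem{duck}
G.~J. Duck, P.~J. Stuckey, M.~Sulzmann.
Observable confluence for Constraint Handling Rules.
ICLP 2007.

\bibitem{frederickson}
G.~N. Frederickson.
Data structures for on-line updating of minimum spanning trees, with applications.
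SIAM J. Comput. 14(4), 1985.

\bibitem{pairing}
M.~L. Fredman, R.~Sedgewick, D.~D. Sleator, R.~E. Tarjan.
The pairing heap: A new form of self-adjusting heap.
Algorithmica 1, 1986.

\bibitem{book}
T.~Fr\"uhwirth.
Constraint Handling Rules.
Cambridge University Press, 2009.

\bibitem{fru17}
T.~Fr\"uhwirth.
Justifications in Constraint Handling Rules for logical retraction in dynamic algorithms.
arXiv:1706.07946, 2017.

\bibitem{fru18}
T.~Fr\"uhwirth.
Implementation of logical retraction in Constraint Handling Rules with justifications.
INAP 2017.

\bibitem{korhonen}
T.~Korhonen.
Dynamic treewidth in logarithmic time.
arXiv:2504.02790, 2025.

\bibitem{overmars}
M.~H. Overmars.
The Design of Dynamic Data Structures.
LNCS 156, Springer, 1983.

\bibitem{rs}
N.~Robertson, P.~D. Seymour.
Graph minors X: Obstructions to tree-decomposition.
J. Combin. Theory Ser. B 52(2), 1991.

\bibitem{splay}
D.~D. Sleator, R.~E. Tarjan.
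Self-adjusting binary search trees.
J. ACM 32(3), 1985.

\bibitem{sneyers}
J.~Sneyers, T.~Schrijvers, B.~Demoen.
The computational power and complexity of Constraint Handling Rules.
ACM Trans. Program. Lang. Syst. 31(2), 2009.

\bibitem{wolf}
A.~Wolf, T.~Gruenhagen, U.~Geske.
On the incremental adaptation of CHR derivations.
Applied Artificial Intelligence 14(4), 2000.

\end{thebibliography}

\end{document}
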